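# The Ratio 1 − 1/e in Fair Multiwinner Voting: A Doubly Exponential Value-Oracle Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Celis, Huang and Vishnoi study the choice of $k$ out of $m$ candidates under quotas on $p$ overlapping groups. For a monotone submodular score and constant $p$, they obtain the optimal approximation ratio $1-1/e$ by trying up to $m^{2^p}$ divisions of the seats. We determine how far this result can be improved when the score is available only through a value oracle.

Every randomized algorithm that has ratio $1-1/e$ and makes $g(p)\,m^{O(1)}$ queries must have $g(p)=2^{2^{\Omega(p)}}$. We give an algorithm with this ratio and running time $2^{2^{O(p)}}m^{O(1)}$. Thus polynomial time suffices for $0.99\log\log m$ groups, while polynomially many queries do not suffice for $\omega(\log\log m)$ groups. For the ratio $1-1/e-\varepsilon$, the factor $g$ must be $2^{\Omega(p/\varepsilon)}$ whenever $\varepsilon$ lies between $2^{-\Omega(p)}$ and a small constant. The lower bounds need no complexity assumption. They hold for exactly proportional quotas, and also for packing constraints with $0/1$ coefficients.

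## 1 Introduction

A committee must often be representative in several respects at once, such as region, party and profession. Celis, Huang and Vishnoi [5] model this by lower and upper quotas on groups of candidates, and ask for the committee of highest score that meets them all. Most of their guarantees for overlapping groups either violate the quotas or need an extra promise. For general monotone submodular scores there is one exception [5, Appendix B]. With constantly many groups, the quotas can be met exactly with ratio $1-1/e$, the best constant possible even without quotas [14].

That algorithm sorts the candidates into at most $2^p$ types according to their groups. It tries every feasible division of the seats among the types, and solves a partition matroid problem for each. This looks wasteful. The quotas see only $p$ sums of the $2^p$ seat counts, and for a linear score it is enough to track those sums.

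We show that for submodular scores the enumeration is necessary, up to a constant factor in the exponent, for committees as large as $2^{\Omega(p)}$. The cost is then doubly exponential in $p$. We also show that it remains doubly exponential however large the committee becomes, so the exponent of $m$ need not depend on $p$. The lower bounds are proved in Section 6 and the algorithm is given in Section 7.

## 2 Our Contributions

**Model.** The input consists of a set $C$ of $m$ candidates, groups $P_1,\dots,P_p\subseteq C$, integer quotas $\ell_i,u_i$, and a size $k$. A committee $S$ is *feasible* if $|S|=k$ and $\ell_i\le|S\cap P_i|\le u_i$ for every $i$. Each candidate lies in at most $\Delta$ groups.

The score $f:2^C\to\mathbb R_{\ge0}$ is monotone submodular (MS), and the algorithm learns about it only by querying values $f(S)$. An algorithm has a given *ratio* if it returns a feasible committee whose expected score is at least that fraction of the optimum OPT.

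**Results.** Table 1 gives the factor $g$ needed to reach ratio $1-1/e$ at cost $g\cdot m^{O(1)}$.

| | $p$ groups | $p$ groups, $\Delta$ a large constant | $p$ groups, at most $k$ seats, $1/c\le k\le 2^{cp}$ |
|---|---|---|---|
| A | $2^{2^{O(p)}}$ (Thm. 8) | $2^{p^{O(\Delta)}}$ (Thm. 8) | $2^{pk}$ (the algorithm of [5]) |
| C | $2^{2^{\Omega(p)}}$ (Cor. 4) | $2^{p^{\Omega(\Delta)}}$ (Cor. 4) | $2^{\Omega(pk)}$ (Cor. 4) |

*Table 1. Row A bounds the running time from above, and Row C bounds the number of queries from below. The constant $c>0$, the constants in Row C and the required size of $\Delta$ depend on the exponent of $m$.*

The lower bound also quantifies what a faster algorithm loses. With polynomially many queries, the ratio is at most $1-1/e-\Omega(p/\log m)$ for all $p$ from a large multiple of $\log\log m$ up to a constant fraction of $\log m$ (Corollary 5).

**Techniques.** Suppose that the candidates have several attributes and that every attribute value receives the same number of seats. Then the total agreement over ordered pairs of members is fixed. Each member agrees fully with herself, so distinct members must agree slightly *less* than random candidates do. We choose a reference score that gives a small bonus to similar pairs. Every fair committee then falls below $1-1/e$.

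The main step is to hide a fair committee of score almost $1$ inside this reference score. A query notices it only by containing several of its members, or by containing many of its types. Hiding an optimum in this way goes back to Nemhauser and Wolsey [14], and smooth versions appear in [11, 16]. Here the entire gap has order $1/k$, so the hiding must be accurate on that scale (Lemma 7).

The algorithm guesses only the small seat counts and treats the large ones fractionally. We round the large counts without bias to nearby feasible counts. The loss is of second order, and one guessed member of the optimum pays for it.

**Generality.** The lower bounds hold even if the algorithm may return any set that respects the upper quotas, including one with fewer than $k$ members. They therefore apply to MS maximization under $p$ packing constraints with $0/1$ coefficients. They also hold with lower quotas alone, since in our instances these define the same committees of size $k$.

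## 3 Preliminaries

**Definition 1 (Types).** Two candidates have the same *type* if they belong to the same groups. The *count vector* of a set records how many candidates of each type it contains.

**Definition 2 (Balanced instance).** In an $(s,\Delta)$-*balanced* instance, each type is a word $\tau\in\mathbb Z_s^\Delta$. For each position $j$ and each $i\in\mathbb Z_s$, the candidates with $\tau_j=i$ form a group. Each of these $p=s\Delta$ groups has exactly $m/s$ candidates, and both of its quotas equal $k/s$. A set is *admissible* if it respects all upper quotas.

Logarithms are binary unless written $\ln$. For a nonnegative vector $z$, we write $|z|$ for its coordinate sum, $z(T)$ for its sum over $T$, and $\|z\|$ for its Euclidean norm. We write $\partial_vG=\langle\nabla G,v\rangle$. Fix a smooth nonincreasing function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

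Call a $C^1$ function $h$ on a box a *deficit function* if each first partial derivative is nonpositive and is nondecreasing in every variable. Suppose that each candidate contributes a fixed positive amount to one coordinate. Then $1-h$ induces an MS set function, because marginal values are integrals of first partial derivatives. Taking the minimum with a constant preserves the MS property.

## 4 Discussion

### 4.1 Feasibility Is Not the Obstacle

A feasible committee can be written down immediately in our instances. They also have $k\le2^p$, so dynamic programming over the group sums optimizes any linear score in time $(k+1)^{p+1}m^{O(1)}=2^{O(p^2)}m^{O(1)}$. The second exponential comes from combining the quotas with submodularity.

### 4.2 Scope of the Bounds

The lower bounds concern oracle access, and do not cover an explicitly given rule such as Chamberlin–Courant. The doubly exponential bound applies to the ratio $1-1/e$ proved in [5], and to ratios within $2^{-\Omega(p)}$ of it. For a fixed $\varepsilon>0$ our bound is singly exponential, and we do not claim that it is tight.

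## 5 Other Related Work

The ratio $1-1/e$ is attainable in polynomial time under one matroid constraint [3] or one knapsack constraint [15]. For constantly many knapsacks, Kulik, Shachnai and Tamir [10] obtain $1-1/e-\varepsilon$. Mizrachi et al. [12] add covering constraints, which they violate slightly. Bredereck et al. [2] study diverse committees with the number of groups as a parameter, and prove W[1]-hardness when the permitted seat counts need not form intervals. The recent work [1] gives fixed-parameter $(1-1/e-\varepsilon)$-approximations for quota constraints, with the committee size among the parameters.

The closest lower bounds known to us are conditional. Knop, Pilipczuk and Wrochna [9] show under ETH that integer feasibility with $p$ rows and $0/1$ coefficients cannot be decided in time $2^{o(p\log p)}$. Doron-Arad, Kulik and Manurangsi [7] bound the trade-off between dimension and accuracy for knapsack with general coefficients. Both concern linear problems, and so cannot give the separation of Section 4.1. Chekuri et al. [6] prove nearly logarithmic inapproximability for submodular bipartite perfect matching. This is a case of $\Delta=2$ with polynomially many groups. Our hardness begins at order $\log\log m$ groups.

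## 6 Hardness Results

**Theorem 3 (Query lower bound).** For every integer $d\ge1$ there is $\gamma>0$, with $1/\gamma$ an integer, for which the following holds. Let $s,\Delta\ge1/\gamma$ and $q=s^\Delta$. Let $k$ be a multiple of $s$ with $s/\gamma\le k\le q^\gamma$, and let $M\ge q^3$.

There is an $(s,\Delta)$-balanced instance with $k$ seats and $m\in[M,2M]$ candidates with this property. If a randomized algorithm returns an admissible set after at most
$$\min\{m^d,\ q^{\gamma k/s}\}$$
queries, then for some MS score its expected score is less than $(1-1/e-1/k)\,\mathrm{OPT}$.

There are at most $q^k$ count vectors. For fixed $s$, the second term of the bound is therefore a constant power of the cost of enumeration. We derive the consequences before proving the theorem.

**Corollary 4 (Dependence on the number of groups).** For every $d$ there is $c>0$ such that the following hold for algorithms making at most $g\cdot m^d$ queries, with $g$ independent of $m$.

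1. Let $p,k,1/\varepsilon\ge1/c$, where $k=\infty$ and $\varepsilon=0$ are allowed. Ratio $1-1/e-\varepsilon$ on all instances with at most $p$ groups and at most $k$ seats requires
$$\log g\ge c\,p\cdot\min\{k,\ 1/\varepsilon,\ 2^{cp}\}.$$
2. Fix $\Delta\ge1/c$ and let $p$ be sufficiently large. Ratio $1-1/e$ on all instances with at most $p$ groups and at most $\Delta$ groups per candidate requires $\log g\ge p^{c\Delta}$.

**Proof.** Take $\gamma$ from Theorem 3 for the exponent $d+1$, and put $\beta=\gamma/(4d+4)$. Let $s,\Delta\ge1/\beta$, and let $k'$ be a multiple of $s$ with $s/\beta\le k'\le q^\beta$. Set $M=q^{3\beta k'/s}\ge q^3$. If $g\le M$, then for $m\in[M,2M]$,
$$g\,m^d\le m^{d+1}\le(2M)^{d+1}\le q^{\gamma k'/s}.$$
Hence ratio $1-1/e-1/k'$ forces $\log g>3\beta(k'/s)\log q$.

For the first claim take $s=1/\beta$ and $\Delta=\lfloor\beta p\rfloor$, so that $\log q=\Theta(p)$. Let $k'$ be the largest multiple of $s$ not exceeding $\min\{k,1/\varepsilon,q^\beta\}$.

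For the second claim assume $\Delta\ge4/\beta$ and take $s=\lfloor p/\Delta\rfloor$. Let $k'$ be the largest multiple of $s$ not exceeding $q^\beta$. Then $k'/s\ge s^{\beta\Delta-1}/2=p^{\Omega(\Delta)}$. ∎

**Corollary 5 (Polynomially many queries).** For every $d$ there is $c>0$ with the following property. Let $M$ be sufficiently large and let $c^{-1}\log\log M\le p\le\frac13\log M$. An algorithm making at most $m^d$ queries has ratio less than $1-1/e-cp/\log M$ on some instance with at most $p$ groups and $m\in[M,2M]$.

**Proof.** Apply Theorem 3 with
$$s=1/\gamma,\qquad \Delta=\lfloor\gamma p\rfloor,\qquad k=s\left\lceil\frac{d\log(2M)}{\gamma\log q}\right\rceil.$$
Here $\gamma p/2\le\log q\le p$. It follows that $M\ge q^3$, $k\ge s/\gamma$ and $k=O(\log M/p)$. The lower bound on $p$ gives $k\le q^\gamma$ when $c$ is small. Finally, $q^{\gamma k/s}\ge(2M)^d\ge m^d$. ∎

### 6.1 Fair Committees Are Less Similar than Random Ones

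An *orbit* is a set of the form $\{\tau+(i,\dots,i):i\in\mathbb Z_s\}$. In every position, its $s$ words take each value exactly once.

**Lemma 6 (Similarity matrix).** Let $D\ge4$, $s\ge(eD)^2$, $\Delta\ge4D$ and $q=s^\Delta$. There are a union $\Gamma$ of $B\ge q^{1/(4D)}$ orbits, a symmetric matrix $K\in[-1,1]^{\Gamma\times\Gamma}$, and a number $D'\in[D/2+1,D]$ such that:

1. If $z\in\mathbb R_{\ge0}^\Gamma$ gives mass at most $1/s$ to every group, then $z^\top Kz\le1-|z|-D'\|z\|^2$.
2. If $T\subseteq\Gamma$ is a union of orbits, then $K\mathbf 1_T=-D'\mathbf 1_T$.

**Proof.** We use the Gilbert–Varshamov argument. Let $\operatorname{agr}(\tau,\tau')$ count the positions in which two words agree. Take a maximal union of orbits $\Gamma$ in which distinct words have agreement at most $\Delta/D$. Distinct words of one orbit agree nowhere, and shifting both words preserves agreement. So by maximality, every word has agreement greater than $\Delta/D$ with some word of $\Gamma$.

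With $j=\lceil\Delta/D\rceil$, the fraction of words having such agreement with a fixed word is at most
$$\binom\Delta j s^{-j}\le(eD/s)^j\le q^{-1/(2D)}.$$
Thus $sB\ge q^{1/(2D)}$. Since $s\le q^{1/(4D)}$, the bound on $B$ follows.

Define
$$\widetilde K_{\tau\tau'}=D\left(\frac{\operatorname{agr}(\tau,\tau')}{\Delta}-\frac1s\right),\qquad D'=D-\frac Ds,\qquad K=\widetilde K-D'I.$$
The diagonal of $K$ is zero, and its other entries lie in $[-D/s,1]$. If $z_{j,i}$ denotes the mass of the words with value $i$ in position $j$, then
$$(\widetilde Kz)_\tau=\frac D\Delta\sum_{j=1}^\Delta\left(z_{j,\tau_j}-\frac{|z|}{s}\right).$$
Under the hypothesis of the first claim, $|z|\le1$ and this expression is at most $D(1-|z|)/s\le1-|z|$. Hence $z^\top\widetilde Kz\le1-|z|$. For $z=\mathbf 1_T$ every summand is zero, which gives the second claim. ∎

### 6.2 Hiding an Optimum

In the next lemma, $y$ describes the chosen members of the hidden committee, and $x$ describes the other chosen candidates. The correction $\Psi$ is used only on those $x$ for which the reference function leaves too little marginal value for the hidden committee.

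**Lemma 7 (Planting).** There is an absolute constant $\kappa\in(0,1/4)$ with the following property. Let $v\in\mathbb R^\Gamma_{\ge0}$ satisfy $|v|=1$, and let $0<\alpha\le1/10$. Let $G,\Psi$ be smooth functions on $\mathbb R^\Gamma_{\ge0}$ such that, everywhere:

- $G-1$ and its partial derivatives up to order three are at most $\kappa$ in absolute value;
- $\Psi$ and its partial derivatives up to order two are at most $\kappa$ in absolute value;
- $\partial_vG-\Psi\le\alpha/4$.

Then there is a deficit function $h$ on $\{(x,y):x\ge0,\ 0\le y\le v\}$ such that:

1. $h(x,y)=e^{-|x+y|}G(x+y)$ whenever $|y|\le\alpha$ and $\Psi(x)=0$;
2. $h(x,y)\le2e^{-|x|}$ everywhere, and $h(0,v)\le4\alpha$.

**Proof.** Write $a=|y|\in[0,1]$. Define two convex $C^1$ functions:
$$
\rho(a)=\begin{cases}e^{-a},&a\le2\alpha,\\ e^{-2\alpha}(1+2\alpha-a),&a\ge2\alpha,\end{cases}
\qquad
\sigma(a)=\begin{cases}0,&a\le\alpha,\\ (a-\alpha)^2/(2\alpha),&\alpha\le a\le2\alpha,\\ a-3\alpha/2,&a\ge2\alpha.\end{cases}
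$$
Set $h=e^{-|x|}W$, where
$$
\begin{aligned}
E(x,y)&=e^{-a}\big(G(x+y)-G(x)\big)-\langle\nabla G(x),y\rangle,\\
W(x,y)&=\rho(a)G(x)+\langle\nabla G(x),\,y-\sigma(a)v\rangle-(1-\sigma(a))\Psi(x)+\theta(a/\alpha)E(x,y).
\end{aligned}
$$
The first claim follows by substitution. In the rest of the proof all implied constants are absolute, and $\partial_x,\partial_y$ denote derivatives in arbitrary single coordinates of $x,y$.

*The last term of $W$.* The partial derivatives of $E$ up to order two are $O(\kappa)$. At $y=0$, both $E$ and all of its first partial derivatives vanish. Integrating along the segment from $(x,0)$ to $(x,y)$ shows that the first partial derivatives are $O(\kappa a)$ and that $E=O(\kappa a^2)$.

The first and second derivatives of $\theta(a/\alpha)$ are $O(1/\alpha)$ and $O(1/\alpha^2)$, and this factor vanishes for $a\ge2\alpha$. So $\theta(a/\alpha)E$ and its partial derivatives up to order two are $O(\kappa)$. They vanish unless $a\le2\alpha$, in which case $\rho(a)\ge0.8$.

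*Derivatives in $x$.* Convexity gives $\rho(a)\ge0.8(1+2\alpha-a)$ and $\sigma(a)\ge a-3\alpha/2$. Since $y\le v$,
$$0\le1-\sigma=O(\rho),\qquad \|y-\sigma v\|_1\le(1-a)+(1-\sigma)=O(\rho).$$
Therefore
$$W=\rho\,(1+O(\kappa)),\qquad \partial_xW=O(\kappa\rho),\qquad \partial_x\partial_{x'}W=O(\kappa\rho).\tag{1}$$

*Derivatives in $y$.* Since $-1\le\rho'\le-0.8$ and $0\le\sigma'\le1$,
$$\partial_yW\le-0.8+O(\kappa),\qquad \partial_x\partial_yW=O(\kappa).\tag{2}$$
For $a\notin\{\alpha,2\alpha\}$,
$$\partial_y\partial_{y'}W=\rho''G-\sigma''(\partial_vG-\Psi)+\partial_y\partial_{y'}\big(\theta(a/\alpha)E\big).$$
This is zero when $a>2\alpha$. When $a<2\alpha$, we have $0\le\sigma''\le1/\alpha$, so it is at least $0.8-1/4-O(\kappa)$.

For sufficiently small $\kappa$, these estimates give
$$
\begin{aligned}
e^{|x|}\partial_xh&=\partial_xW-W\le0,\\
e^{|x|}\partial_yh&=\partial_yW\le0,\\
e^{|x|}\partial_x\partial_{x'}h&=W-\partial_xW-\partial_{x'}W+\partial_x\partial_{x'}W\ge0,\\
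e^{|x|}\partial_x\partial_yh&=\partial_x\partial_yW-\partial_yW\ge0,\\
e^{|x|}\partial_y\partial_{y'}h&=\partial_y\partial_{y'}W\ge0.
\end{aligned}
$$
The first partial derivatives are continuous across $a=\alpha$ and $a=2\alpha$, so $h$ is a deficit function. Finally, (1) gives $W\le2\rho$. Since $\rho\le1$ and $\rho(1)\le2\alpha$, the second claim follows. ∎

### 6.3 Proof of Theorem 3

Let $\eta\le1/4$ be a small absolute constant, fixed below, whose reciprocal is an integer. Put
$$r=2d+2,\qquad D=\frac{50r}{\eta},\qquad \gamma=\frac1{6400D^2},\qquad \delta=\frac{2D}k,\qquad \alpha=\frac rk=\frac{\eta\delta}{100}.$$
The hypotheses of Lemma 6 hold. Also $k\ge\gamma^{-2}$, so $\delta\le1$ and $\alpha\le1/10$.

**The instance.** Take $\Gamma$ and $K$ from Lemma 6, and create $N=\lceil M/|\Gamma|\rceil$ candidates of each type in $\Gamma$. The instance is balanced and has $M\le m\le2M$. For a set $S$, let $z(S)$ be its count vector divided by $k$.

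Choose $k/s$ distinct orbits of $\Gamma$ uniformly at random, and let $T$ be their union. For each type in $T$, independently choose one uniformly random candidate. These $k$ candidates form a feasible committee $O$. Put $v=z(O)=\mathbf 1_T/k$.

**The reference score.** With $t=|z|$, define
$$R(z)=z^\top Kz+t\|z\|^2,\qquad G(z)=1-12\eta+\eta\,\theta(t)\big(12-R(z)\big),$$
$$f_0(S)=\min\big\{1-4\alpha,\ 1-e^{-|z(S)|}G(z(S))\big\}.$$
These functions do not depend on $O$.

For $t\le2$ we have $|R|\le12$. In that region the partial derivatives of $R$ up to order three are bounded by an absolute constant, since $|K_{\tau\tau'}|\le1$. For $t\ge2$, the function $G$ is constant. Thus $G-1$ and its partial derivatives up to order three are $O(\eta)$. For small $\eta$, the function $e^{-t}G$ has negative first and positive second partial derivatives, so $f_0$ is MS.

Let $S$ be admissible and $z=z(S)$. Then $t\le1$, and $\|z\|^2\ge t/k$ because counts are integers. Lemma 6 gives
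$$R(z)\le1-t-\frac D2\|z\|^2\le1-t-\frac{\delta t}4\le2(1-t)-\frac\delta4.$$
With $b=1-t$, and using $\eta\le1/4$,
$$e^{b}G(z)\ge(1+b)\left(1+\frac{\eta\delta}4-2\eta b\right)\ge1+\frac{\eta\delta}4=1+25\alpha.$$
Consequently
$$f_0(S)\le1-1/e-9\alpha\qquad\text{for every admissible }S.\tag{3}$$

**The hidden score.** Put $\xi(z)=\delta\,z(T)-\|z\|^2$. By the second part of Lemma 6,
$$\partial_vR=-\frac{2D'}k z(T)+\|z\|^2+\frac{2t}k z(T)\ge-\xi(z).$$
Since $\theta'(t)(12-R)\le0$, we obtain $\partial_vG\le\eta\,\theta(t)\,\xi$. Define
$$\delta_0=\frac{\delta}{800},\qquad \psi(\lambda)=\lambda\big(1-\theta(\lambda/\delta_0)\big),\qquad \Psi(z)=\eta\,\theta(t)\,\psi(\xi(z)).$$
We have $\lambda-\psi(\lambda)\le2\delta_0$ for every $\lambda$. Hence $\partial_vG-\Psi\le2\eta\delta_0=\alpha/4$.

It remains to bound the derivatives of $\Psi$. On its support, $t\le2$ and $\xi\ge\delta_0$, so that $\xi\le2\delta$ and $\|z\|^2\le2\delta$. There the first partial derivatives of $\xi$ are $O(\sqrt\delta)$, and the second ones are at most $2$ in absolute value. Moreover $\psi'=O(1)$ and $\psi''=O(1/\delta)$. In the chain rule, $\psi''$ is always multiplied by two first derivatives of $\xi$. So $\Psi$ and its partial derivatives up to order two are $O(\eta)$, with an absolute implied constant.

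Fix $\eta$ small enough for Lemma 7 to apply. With the resulting $h$, let
$$f_O(S)=\min\big\{1-4\alpha,\ 1-h\big(z(S\setminus O),\,z(S\cap O)\big)\big\}.$$
This score is MS. It has $f_O(\emptyset)=0$ and $f_O(O)=1-4\alpha$. No set scores more, so $\mathrm{OPT}=1-4\alpha$.

**One query reveals little.** We claim that every fixed set $S$ satisfies
$$\Pr_O[f_O(S)\ne f_0(S)]\le m^{-d-1}+q^{-2\gamma k/s}.\tag{4}$$
Write $x=z(S\setminus O)$. If $|S|\ge k^2$, then $|x|\ge k-1\ge\ln(1/\alpha)$. Both deficit functions are then at most $2\alpha$, so both scores equal $1-4\alpha$.

Assume that $|S|<k^2$. By Lemma 7, the scores agree unless $|S\cap O|>r$ or $\Psi(x)\ne0$.

Any $r$ given candidates all lie in $O$ with probability at most $N^{-r}$. Also $k^2/N\le q^{3/2}/m\le m^{-1/2}$. The first event therefore has probability at most $(k^2/N)^r\le m^{-d-1}$.

The second event requires $|x|\le2$, and hence $|S|\le3k$. It also requires
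$$\frac\delta{800}<\xi(x)\le\sum_{\tau\in T}(\delta x_\tau-x_\tau^2).$$
Each summand is at most $\delta^2/4$, and is zero if the type $\tau$ does not occur in $S$. So more than $1/(200\delta)$ types of $T$ occur in $S$. They belong to at least $j=\lceil k/(400Ds)\rceil$ orbits.

The types of $S$ meet at most $3k$ orbits, and any $j$ given orbits all lie in $T$ with probability at most $(k/(sB))^j$. Since $k^2\le q^{1/(8D)}$, the second event has probability at most
$$\left(\frac{3k^2}{sB}\right)^j\le q^{-j/(8D)}\le q^{-2\gamma k/s}.$$
This proves (4).

**Conclusion of the proof.** Fix the algorithm's random bits and run it on $f_0$. Its $Q$ queries and its output are then independent of $O$. By (4), the probability that $f_O$ differs from $f_0$ on any of these sets is at most
$$(Q+1)\big(m^{-d-1}+q^{-2\gamma k/s}\big)\le\frac2m+\frac2q\le\alpha.$$
Otherwise the algorithm returns the same set on $f_O$, and (3) bounds its score. Averaging over $O$ and the random bits, the expected ratio is at most
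$$\frac{1-1/e-9\alpha}{1-4\alpha}+\alpha\le1-\frac1e-5\alpha<1-\frac1e-\frac1k.$$
Some fixed $O$ satisfies the same bound. ∎

## 7 Algorithmic Results

We now show that a doubly exponential factor always suffices. Arithmetic on oracle values and biased coin flips have unit cost.

**Theorem 8 (Ratio $1-1/e$ in fixed-parameter time).** Consider a feasible instance with an MS score, $p\ge2$ groups and $q$ types. A randomized algorithm finds a feasible committee of expected score at least $(1-1/e)\,\mathrm{OPT}$ in time $2^{O(qp\log p)}m^{O(1)}$.

Since $q\le\min\{2^p,(p+1)^\Delta\}$, this gives the first two upper bounds in Table 1. The time is polynomial when $p\le0.99\log\log m$.

We use two published results.

- Integer feasibility in $q$ variables can be solved in time $q^{O(q)}$ times a polynomial in the input size (Kannan [8]).
- If a matrix has $n$ rows and entries in $\{0,\pm1\}$, then each of its Graver basis elements has $\ell_1$-norm at most $(2n+1)^n$ (Eisenbrand, Hunkenschröder and Klein [4]). Thus every integer kernel vector is a sum of integer kernel vectors of at most that norm, each *sign-compatible* with it. This means that each nonzero coordinate of a summand has the sign of that coordinate of the sum.

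Put $\Lambda=(2p+3)^{p+1}$.

**Lemma 9 (Nearby feasible counts).** Let $\mathcal N\subseteq\mathbb Z^q$ be defined by a fixed coordinate sum, a bounded interval for each coordinate, and an interval for each of the $p$ group sums.

1. For $n,n'\in\mathcal N$, the difference $n'-n$ is a sum of integer vectors $g_j$ that are sign-compatible with it and have $\|g_j\|_1\le\Lambda$. Adding any subcollection of them to $n$ gives a point of $\mathcal N$.
2. Every $\nu\in\operatorname{conv}\mathcal N$ is the mean of a distribution on $\mathcal N$ supported within $\ell_\infty$-distance $\Lambda$ of $\nu$.

**Proof.** Introduce one additional variable for each group sum. The difference of the extended vectors lies in the kernel of a $\{0,\pm1\}$ matrix with $p+1$ rows. Decompose it as above. After any subcollection is added, every coordinate and every group sum lies between its values at $n$ and $n'$. This proves the first claim.

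For the second, choose a distribution with mean $\nu$ that minimizes $\mathbb E\|n\|^2$. Suppose that two support points $n,n'$ differ by more than $\Lambda$ in some coordinate. Take a summand $g$ that is nonzero in that coordinate, and put $g'=n'-n-g$. Then $\langle g,g'\rangle>0$.

The points $n+g$ and $n+g'$ lie in $\mathcal N$ and have the same sum as $n$ and $n'$. The sum of their squared norms is smaller by $2\langle g,g'\rangle$. Moving some probability to them contradicts minimality. So the support has $\ell_\infty$-diameter at most $\Lambda$, and the claim follows. ∎

We may assume $f(\emptyset)=0$, since adding a nonnegative constant back only improves the ratio. Let $L=100(q\Lambda)^4$. The algorithm combines partial enumeration, as in [15], with a Poisson form of continuous greedy [3].

**Algorithm FewTypes**

1. Guess a candidate $c^*$, and put $w=f(\{c^*\})$. Select $c^*$, and delete all candidates whose singleton score exceeds $w$. On the remaining candidates let $F(S)=f(S\cup\{c^*\})-w$.
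2. For each type, guess the minimum of $L$ and its number of remaining seats. Let $\mathcal N$ contain the count vectors of the feasible completions that agree with this guess. Find a point of $\mathcal N$ by [8], and discard the guess if there is none. If $w=0$, use any such completion and skip Steps 3–5.
3. For $y\ge0$, let $\Phi(y)$ be the expected value of $F$ when each candidate $c$ is independently drawn $\mathrm{Poisson}(y_c)$ times, with repetitions ignored. Start at $y=0$ and repeat $J=50m^2$ times: estimate $\nabla\Phi(y)$, find a set $S$ of maximum estimated weight among those with count vector in $\mathcal N$, and add $\mathbf 1_S/J$ to $y$.
4. Let $\nu\in\operatorname{conv}\mathcal N$ be the vector of type sums of $y$. Draw $n\in\mathcal N$ with $\mathbb En=\nu$ and $\|n-\nu\|_\infty\le\Lambda$.
5. From each type $\tau$ make $n_\tau$ independent draws, choosing $c$ with probability $y_c/\nu_\tau$. Pad the result to exactly $n_\tau$ distinct candidates of that type, and add $c^*$.
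6. Return the best committee over all guesses.

**Proof of Theorem 8.** If $\nu_\tau=0$, then $n_\tau=0$, so Step 5 is well defined. Every committee produced is feasible. Consider the guess that agrees with an optimal committee and in which $c^*$ is its member of largest singleton score. If $w=0$, then $\mathrm{OPT}=0$. Otherwise all marginal values of $F$ lie in $[0,w]$, and the optimal completion $O'$ has value $V=\mathrm{OPT}-w\le mw$.

*The fractional solution.* The derivative $\partial_c\Phi$ is the expected marginal value of $c$. Submodularity and monotonicity give
$$\sum_{c\in O'}\partial_c\Phi(y)\ge V-\Phi(y),$$
and all second partial derivatives have absolute value at most $w$.

Put $\zeta=w/(100m)$, and round each gradient estimate to the nearest multiple of $\zeta$. By Hoeffding's inequality, polynomially many samples make all rounded estimates accurate to within $\zeta$, with probability at least $1-1/(100m)$. In that event each iteration increases $\Phi$ by at least
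$$\frac{V-\Phi(y)-2m\zeta}{J}-\frac{m^2w}{2J^2}=\frac{V-\Phi(y)-0.03w}{J}.$$
The final value is then at least $(1-1/e)V-0.03w$. The failure event costs at most $V/(100m)\le0.01w$, so
$$\mathbb E\,\Phi(y)\ge(1-1/e)V-0.04w.\tag{5}$$

*The rounding.* Fix $y$, and ignore the types with $\nu_\tau=0$. For any nonnegative integer vector $n$, let $\varphi(n)$ be the expected value of $F$ on the draws of Step 5, before padding. This function is concave in each coordinate and has increments in $[0,w]$.

Let $\bar\varphi(\lambda)=\mathbb E\varphi(X)$, where the $X_\tau$ are independent Poisson variables with means $\lambda_\tau$. Poisson splitting gives $\bar\varphi(\nu)=\Phi(y)$. Jensen's inequality, applied one coordinate at a time, gives $\varphi(n)\ge\bar\varphi(n)$. Differentiating the Poisson probabilities gives
$$
|\partial_\tau\partial_{\tau'}\bar\varphi(\lambda)|
=\left|\mathbb E\left[\big(\varphi(X+\mathbf e_{\tau'})-\varphi(X)\big)\frac{X_\tau-\lambda_\tau}{\lambda_\tau}\right]\right|
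\le\frac w{\sqrt{\lambda_\tau}}.
$$
On the segment from $\nu$ to the vector $n$ of Step 4, only the coordinates with guess $L$ vary, and they stay at least $L$. The linear term of Taylor's formula has mean zero. Hence
$$\mathbb E\varphi(n)\ge\Phi(y)-\frac{(q\Lambda)^2w}{2\sqrt L}=\Phi(y)-0.05w.$$
Padding cannot lower the score. Together with (5), the expected score is at least
$$w+(1-1/e)(\mathrm{OPT}-w)-0.09w\ge(1-1/e)\,\mathrm{OPT}.$$

*The running time.* There are at most $m(L+1)^q$ guesses. For the optimization in Step 3 we use the standard augmentation argument for separable concave objectives [13]. Let $\omega(n)$ be the largest estimated weight of a set with count vector $n$. It is obtained by taking the heaviest candidates of each type, so it is a sum of concave functions of single coordinates. For the decomposition in Lemma 9, sign-compatibility and concavity give
$$\omega(n')-\omega(n)\le\sum_j\big(\omega(n+g_j)-\omega(n)\big).$$
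So every nonoptimal point of $\mathcal N$ has a better point within $\ell_\infty$-distance $\Lambda$. The weights are multiples of $\zeta$ in $[0,w]$. Thus $O(m^2)$ improvements suffice, each found among $(2\Lambda+1)^q$ points.

By Lemma 9, the distribution in Step 4 can be found by a linear program on at most $(2\Lambda+1)^q$ points. Since $\log q$, $\log\Lambda$ and $\log L$ are all $O(p\log p)$, the total time is $2^{O(qp\log p)}m^{O(1)}$. ∎

## 8 Conclusion

In the value-oracle model, the $(1-1/e)$-approximation of Celis, Huang and Vishnoi extends from constantly many groups to order $\log\log m$ groups, and no further. Two questions remain. We do not know whether polynomial time is possible for every constant multiple of $\log\log m$. We also do not know whether explicit rules such as Chamberlin–Courant need a doubly exponential dependence on $p$.
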